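\documentclass[10pt,twocolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{cite}
\usepackage[left=1.5cm,right=1.5cm,top=2cm,bottom=2cm]{geometry}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\titleformat{\section}{\centering\normalfont\scshape}{\Roman{section}.}{5pt}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{5pt}{}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\Bb}{\boldsymbol{B}}
\newcommand{\Wb}{\boldsymbol{W}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\pos}[1]{[#1]_+}

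\title{\bf A direct proof of the exact ReLU representation of\\
optimal value functions in scalar MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{\textit{Abstract}.} {\bf Exact representation results indicate which neural networks are suited for learning in model predictive control (MPC). For linear MPC with a scalar state, Teichrib and Schulze Darup showed that an optimal value function with $\boldsymbol{s}$ quadratic pieces equals a ReLU network with one hidden layer of width $\boldsymbol{2s}$, whose inputs are the state and its square. Their proof cancels the quadratic terms region by region and applies a separate representation theorem to the remainder. We obtain the whole network from one telescoping sum and the positive homogeneity of the ReLU. The argument uses no auxiliary theorem, also applies to half-lines, and gives slightly narrower networks for the value function and the Q-function.}

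\section{Introduction}

Learning-based variants of model predictive control (MPC) often replace the optimal value function (OVF) by an artificial neural network (ANN). It is then helpful to know a topology that can reproduce the OVF without error. In linear MPC, the OVF is continuous and piecewise quadratic (PWQ) \cite{Bemporad2002}. An ANN with rectified linear units (ReLU), however, is piecewise affine (PWA) in its inputs.

Teichrib and Schulze Darup \cite{TSD2021} resolved this mismatch for a scalar state $x$ by supplying $x^2$ as a second input. Their main result is that one hidden layer with two neurons per region then represents the OVF exactly. They split the OVF into a PWQ part and a PWA remainder and design one network for each, the second by means of \cite{SD2020}. Later work of the same authors uses max-out neurons \cite{TSD2022,TSD2025}. In particular, \cite{TSD2025} treats general polyhedral partitions, again by separating a PWA part from a PWQ part.

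The contribution of this note is a proof of the result of \cite{TSD2021} without such a splitting. Its two ingredients are classical. The first is to write a spline as a sum of differences of consecutive pieces, which underlies the truncated power basis \cite{deBoor}. Fan et al.\ \cite[Prop.~1]{Fan2021} and Hu and Xu \cite[Prop.~5.5]{HuXu2026} have applied this expansion to ANN. The former place polynomial subnetworks behind the ReLU and the latter use powers of the ReLU as activations, so that neither arrives at the topology of \cite{TSD2021}. The second ingredient is to absorb a factor into a maximum, a device familiar from lattice-ordered rings \cite{HI1962}. Our observation is that the two fit together once the cofactor of every difference is expanded about the \emph{left end of the domain} rather than about its own breakpoint. Each term of the sum is then already a neuron.

Section~\ref{sec:background} fixes the notation and outlines the earlier proof. Section~\ref{sec:main} contains the new proof and its consequences. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusion}.

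\section{Preliminaries and background}
\label{sec:background}

\subsection{ReLU networks with quadratic inputs}

Let $\pos{z}:=\max\{0,z\}$, taken entrywise for vectors. A ReLU-ANN with one hidden layer and scalar output is a function
\begin{equation}
\label{eq:ANN}
\Phi(\xib)=\Wb^{(2)}\pos{\Wb^{(1)}\xib+\ab^{(1)}}+a^{(2)},
\end{equation}
and its width is the number of rows of $\Wb^{(1)}$. We speak of \emph{quadratic inputs} if $\xib$ lists all monomials of degree one and two in the variables at hand. For a scalar $x$, this means $\xib=(\,x\,\,\,x^2\,)^\top$. A network of width $w$ with quadratic inputs is thus the same as a constant plus a linear combination of $w$ terms $\pos{p}$, where each $p$ is a polynomial of degree at most two. We will use the positive homogeneity
\begin{equation}
\label{eq:hom}
y\,\pos{z}=\pos{yz}\qquad\text{for } y\geq 0,\ z\in\R.
\end{equation}

\subsection{Value functions in linear MPC}

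Linear MPC minimizes a convex quadratic cost over $N$ steps of a system $\xb^+=\Ab\xb+\Bb\ub$ under polyhedral constraints. The minimum, as a function of the initial state $\xb\in\R^n$, is the OVF $V_N$. With the quadratic stage cost $\ell\geq 0$, the Q-function is
\begin{equation}
\label{eq:Q}
Q_N(\xb,\ub):=\ell(\xb,\ub)+V_{N-1}(\Ab\xb+\Bb\ub).
\end{equation}
As in \cite{TSD2021}, the starting point is the known structure of the OVF \cite{Bemporad2002}. For $n=1$, it is a \emph{continuous} function $V$ on an interval $\Fc=\Rc^{(1)}\cup\dots\cup\Rc^{(s)}$ with
\begin{equation}
\label{eq:PWQ}
V(x)=q_i(x):=S_ix^2+l_ix+c_i\quad\text{for } x\in\Rc^{(i)},
\end{equation}
where $\Rc^{(i)}:=\{x\in\R\,|\,t_i\leq x\leq t_{i+1}\}$ and $t_1<\dots<t_{s+1}$. The regions are bounded if $t_1$ and $t_{s+1}$ are finite. Below, $V$ may be any continuous function of the form \eqref{eq:PWQ}.

\subsection{The earlier proof}
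\label{subsec:earlier}

The proof in \cite{TSD2021} assumes bounded regions and has four steps.
\begin{enumerate}
\item[(a)] One neuron is assigned to each region, and a sign analysis shows that it vanishes on all other regions.
\item[(b)] These neurons are weighted and subtracted from $V$, and the remainder is computed and found to be PWA \cite[Thm.~1]{TSD2021}.
\item[(c)] The remainder is represented with $s$ further neurons by the theorem on continuous PWA functions in \cite[Thm.~1]{SD2020}, see \cite[Cor.~2]{TSD2021}.
\item[(d)] The two networks are merged into one of width $2s$ \cite[Cor.~3]{TSD2021}.
\end{enumerate}

\section{A direct construction for PWQ functions}
\label{sec:main}

\subsection{Problem specification}

The main result of \cite{TSD2021} solves the first of the following problems by way of the second.

\begin{prob}
\label{prob:exact}
Find an ANN \eqref{eq:ANN} of width $2s$ with quadratic inputs that equals $V$ on $\Fc$.
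\end{prob}

\begin{prob}
\label{prob:remainder}
Find an ANN \eqref{eq:ANN} of width $s$ with quadratic inputs that differs from $V$ by a PWA function on $\Fc$.
\end{prob}

We solve Problem~\ref{prob:exact} directly. A solution to Problem~\ref{prob:remainder} can then be read off.

\subsection{Solution to Problem 1}

\begin{thm}
\label{thm:main}
Let $V$ be continuous and of the form \eqref{eq:PWQ} with finite $t_1$. Then there are $\alpha_i,\beta_i\in\R$ such that, for all $x\in\Fc$,
\begin{align}
\nonumber
V(x)=V(t_1)&+\sum_{i=1}^s\alpha_i\pos{x-t_i}\\
\label{eq:main}
&+\sum_{i=1}^s\beta_i\pos{(x-t_1)(x-t_i)}.
\end{align}
In particular, $V$ is a ReLU-ANN with one hidden layer of width $2s$ and the inputs $x$ and $x^2$.
\end{thm}

\begin{proof}
Let $q_0$ be the constant $V(t_1)$. By continuity, $q_i-q_{i-1}$ vanishes at $t_i$ for $i=1,\dots,s$. It is therefore $x-t_i$ times an affine function, say
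\begin{equation}
\label{eq:factor}
q_i(x)-q_{i-1}(x)=(x-t_i)\big(\alpha_i+\beta_i(x-t_1)\big).
\end{equation}
For $x\in\Rc^{(j)}$, we have $x\geq t_i$ if $i\leq j$ and $x\leq t_i$ if $i>j$. Summing \eqref{eq:factor} over $i\leq j$ thus gives
$$
V(x)-V(t_1)=\sum_{i=1}^s\pos{x-t_i}\big(\alpha_i+\beta_i(x-t_1)\big).
$$
Since $x-t_1\geq0$, this is \eqref{eq:main} by \eqref{eq:hom}.
\end{proof}

If all $S_i$ vanish, the lines above are the usual proof that a continuous PWA function of one variable is a ReLU-ANN. That fact is what step~(c) imports. Hence, the whole theorem costs only one application of \eqref{eq:hom} more than step~(c) alone, and steps (a), (b), and (d) disappear.

The parameters are explicit. With $S_0:=l_0:=0$, comparing coefficients in \eqref{eq:factor} yields
\begin{equation}
\label{eq:weights}
\beta_i=S_i-S_{i-1},\quad \alpha_i=l_i-l_{i-1}+\beta_i(t_1+t_i).
\end{equation}
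The output weight $\alpha_i$ belongs to the row $(1,\,0)$ of $\Wb^{(1)}$ with bias $-t_i$, and $\beta_i$ belongs to the row $(-t_1-t_i,\,1)$ with bias $t_1t_i$. The proof allows $t_{s+1}=\infty$. After replacing $x$ by $-x$, it also covers domains that are bounded only from above.

\subsection{Solutions to Problem 2}

The first line of \eqref{eq:main} has a PWA right-hand side. Hence, the $s$ neurons in the second line solve Problem~\ref{prob:remainder}. The statement of \cite[Thm.~1]{TSD2021} names a different solution. It is no longer needed for representing $V$, but we verify it as well in order to cover the result of \cite{TSD2021} with its original weights. The construction is theirs, and the only change is that \eqref{eq:hom} replaces the sign analysis.

\begin{thm}[{\cite[Thm.~1]{TSD2021}}]
\label{thm:original}
Let the regions be bounded. Then Problem~\ref{prob:remainder} is also solved by
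$$
\Phi(\xib)=-\sum_{i=1}^sS_i\pos{(t_i+t_{i+1})x-x^2-t_it_{i+1}}.
$$
\end{thm}

\begin{proof}
The $i$-th bracket contains the product of $x-t_i$ and $t_{i+1}-x$. These factors have a positive sum, so one of them is positive, and \eqref{eq:hom} turns the neuron into $\pos{x-t_i}\pos{t_{i+1}-x}$. On $\Rc^{(j)}$, this vanishes for $i\neq j$. There, $\Phi(\xib)=S_j(x-t_j)(x-t_{j+1})$ has the same quadratic term as $q_j$.
\end{proof}

\subsection{Narrower networks and the Q-function}

The two neurons with $i=1$ in \eqref{eq:main} never switch off, which allows us to merge them. The merged neuron can even carry the stage cost when we pass from the OVF to the Q-function by substitution, as proposed in \cite[Thm.~4]{TSD2021}.

\begin{cor}
\label{cor:narrow}
Let the regions be bounded. Then $V$ equals an ANN \eqref{eq:ANN} of width $2s-1$ with quadratic inputs. If $V=V_{N-1}$, the same holds for $Q_N$, with quadratic inputs in $(x,\ub)$, wherever $x^+=\Ab x+\Bb\ub$ lies in $\Fc$.
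\end{cor}

\begin{proof}
Let $\gamma$ be the minimum of $q_1$ on $\Fc$. By \eqref{eq:factor}, the constant and the two terms with $i=1$ in \eqref{eq:main} add up to $q_1=\gamma+\pos{q_1-\gamma}$ on $\Fc$. This proves the first claim. For the second, insert $x^+$ into this network and add $\ell$ according to \eqref{eq:Q}. All brackets still contain polynomials of degree at most two, and $\ell\geq0$ gives
$$
\ell+\pos{q_1(x^+)-\gamma}=\pos{\ell+q_1(x^+)-\gamma}.
$$
Hence, no further neuron is needed.
\end{proof}

The corresponding widths in \cite[Cors.~3 and~7]{TSD2021} are $2s$ and $2s+1$. We do not claim that $2s-1$ is minimal.

\section{Examples}
\label{sec:examples}

\subsection{A value function and its Q-function}

The example in \cite[Sect.~IV-A]{TSD2021} has the dynamics $x^+=\frac65x+u$ and the stage cost $\ell=\frac{19}{5}x^2+u^2$. Its OVF $V_1$ consists of the pieces
$$
11x^2+12x+6,\qquad 5x^2,\qquad 11x^2-12x+6
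$$
with $(t_1,\dots,t_4)=(-\frac53,-1,1,\frac53)$. From \eqref{eq:weights}, we get $(\alpha_2,\beta_2)=(4,-6)$ and $(\alpha_3,\beta_3)=(-16,6)$. Since $q_1$ is positive, no shift $\gamma$ is required, and
\begin{align*}
V_1(x)={}&\pos{11x^2+12x+6}\\
&+4\pos{x+1}-6\pos{(x+\tfrac53)(x+1)}\\
&-16\pos{x-1}+6\pos{(x+\tfrac53)(x-1)}.
\end{align*}
Replacing $x$ by $x^+$ and adding $\ell(x,u)$ inside the first bracket gives $Q_2$. Both networks have five neurons, compared with six and seven in \cite{TSD2021}.

\subsection{Necessity of a bound on the domain}

The statement \cite[Cor.~3]{TSD2021} inherits the assumption of bounded regions from \cite[Thm.~1]{TSD2021}. Theorem~\ref{thm:main} keeps only one of the two bounds, and this one cannot be dropped. Consider $x^+=x+u$ with $N=1$, unit weights, and $u\geq0$ as the only constraint. Then $\Fc=\R$ and
$$
V_1(x)=\min_{u\geq0}\,\big(x^2+u^2+(x+u)^2\big)
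$$
equals $\frac32x^2$ for $x\leq0$ and $2x^2$ for $x\geq0$. On the other hand, $\pos{ax^2+bx+c}/x^2$ tends to $\pos{a}$ both for $x\to\infty$ and for $x\to-\infty$. Thus, $\Phi(\xib)/x^2$ has equal limits in the two directions, and no ANN \eqref{eq:ANN} with quadratic inputs equals $V_1$.

\subsection{A two-dimensional function}

The function studied in \cite[Sect.~IV-D]{TSD2021} can be written as
$$
V(\xb)=x_1^2+x_2^2-x_1\pos{-x_1}-x_2\pos{-x_2}
$$
on the set $|x_1|+|x_2|\leq1$. We expand the cofactors about the boundary as before, i.e., $-x_k=1-(1+x_k)$ with $1+x_k\geq0$. Then \eqref{eq:hom} gives
$$
V(\xb)=\pos{x_1^2+x_2^2}+\sum_{k=1}^2\big(\pos{-x_k}-\pos{-x_k(1+x_k)}\big).
$$
These five neurons describe all of $V$, whereas the eight neurons in \cite{TSD2021} leave a PWA remainder.

\section{Conclusions and Outlook}
\label{sec:conclusion}

The exact representation of the OVF for $n=1$ follows from a telescoping sum in which one nonnegative factor is moved into the ReLU (Thm.~\ref{thm:main}). Neither localized neurons nor a separate result on PWA functions are required. The same formula covers half-lines and, on bounded domains, saves one neuron for the OVF and two for the Q-function (Cor.~\ref{cor:narrow}).

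For $n>1$, the last step of the proof still applies to any product of an affine function and the ReLU of another affine function, provided that the domain is bounded. The telescoping step, however, relies on the ordering of the regions, and we make no claim for general polyhedral partitions. A natural next question is which MPC problems with $n>1$ have an OVF that is a sum of such products.

\end{document}
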